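# On Power Laws and the Existence of Common Ancestors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz showed that branching compression hierarchies lead to power laws of mutual algorithmic information, and read the power laws of natural data as evidence for such hierarchies. We determine when the common ancestors needed for this reverse inference exist. Our main theorem concerns arbitrary collections of $w$-bit strings. There is always a string, given which most pairs of the collection are independent, that can be computed from a random sample of about $w^3$ members. Both statements hold with logarithmic precision, and the exponent 3 is optimal. For information decaying like $d^{-\nu}$ with the distance $d$, we obtain two critical exponents. If $\nu<1/3$, common ancestors exist and can be extracted exactly. If $1/3<\nu<1$, they exist and consist of short features, but in general can only be extracted approximately. If $\nu\ge1$, there may be no small ancestor at all.

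**Keywords:** Hierarchical compression · Incremental compression · Algorithmic complexity · Common information · Power laws · Critical exponents

## 1 Introduction

Universal induction [1] is incomputable, so a practical learner has to bet on some property of its world. Franz [2] proposed to bet on hierarchy. He considered strings generated along a tree that loses information at every level, with any two leaves independent given their common ancestor. He then bounded the mutual algorithmic information of two leaves by a power of their distance. Lin and Tegmark [3] found a similar effect in probabilistic grammars. Since power laws are common in natural data, Franz took them as evidence that such data has a hierarchical description, accessible to incremental compression [4].

This inference needs a converse theorem. If distant parts of a string share information, is there an object that accounts for it, and does the data determine that object?

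The classical answer is discouraging. Gács and Körner [5] showed that mutual information need not correspond to any string that can be extracted from the data, and Muchnik [6] gave extreme examples for Kolmogorov complexity. Positive results require special structure, such as a dense cluster in the information distance or a triple whose conditional mutual informations all vanish [7]. For general random variables, conditioning on a few of them makes most pairs nearly independent [8–10]. However, such a condition contains the private noise of the chosen variables, so an observer who sees other variables cannot reconstruct it. Wentworth and Lorell [11] call a variable that both explains the dependence and can be reconstructed a *natural latent*. They show that it is essentially unique if it exists, and note that it need not exist.

In this paper we show that the obstruction disappears when there are enough pieces of data. Any collection of $w$-bit pieces has an ancestor that makes most pairs independent and is computable from about $w^3$ random pieces, with logarithmic error terms. Nothing is assumed about the origin of the pieces. We further show that greedy selection of short features gives an ancestor that is nearly determined by little more than $w$ pieces. Both exponents are optimal. For a power law with exponent $\nu$, the consequences are as follows.

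| Exponent | What the power law guarantees at large distances |
|---|---|
| $\nu<1/3$ | An ancestor computable from a small sample with logarithmic advice |
| $1/3<\nu<1$ | An ancestor determined by a small sample up to a vanishing fraction of its bits, but in general not exactly |
| $\nu\ge1$ | Nothing: every ancestor may need a constant fraction of all the bits below it |

## 2 Preliminaries

Logarithms are binary, $l(y)$ is the length of $y$, and $K$ is prefix complexity. The information in $y$ about $z$ given $q$ is
$$I(y:z|q)\equiv K(z|q)-K(z|q,y),$$
and an empty condition is omitted. Shannon entropy and mutual information are written $H(Y)$ and $I(Y;Z)$, and $H_2$ is the binary entropy function.

The data is a string $x=x_1\cdots x_n$ of $n=2^h$ *pieces*, each of length $w$. We put $\Lambda\equiv\log(nw)$ and call a number *polynomial* if it is at most $2^{O(\Lambda)}$. Integer parameters of polynomial size cost $O(\Lambda)$ bits and are given to all programs without mention. We use the following standard facts [12] for strings of polynomial length and arbitrary conditions $q$.

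1. *Chain rule.* $K(y,z|q)=K(y|q)+K(z|q,y)+O(\Lambda)$. Consequently, applying programs of length $O(\Lambda)$ to $y$ and $z$ increases $I(y:z|q)$ by at most $O(\Lambda)$.
2. *Coding theorem.* If a semimeasure $P$ is lower semicomputable from $q$ and $O(\Lambda)$ bits, then $K(z|q)\le-\log P(z)+O(\Lambda)$. In particular, the members of a set of size $N$ that is enumerable from this data have complexity at most $\log N+O(\Lambda)$ given $q$.
3. *Entropy bound.* $H(Y|Z)\le\mathbb E\,K(Y|Z)$ for finitely valued random strings $Y,Z$.

The pieces are the leaves of a perfect binary tree. We identify an inner node $v$ with the set of indices below it. A *cross pair* of $v$ has one index below each child of $v$, so that $v$ is its lowest common ancestor.

Throughout, $g$ and $1/p$ are integers with $C\Lambda\le g\le w$ and $2\le1/p\le w$, where $C$ is a sufficiently large constant.

## 3 Many Pieces Always Have an Extractable Ancestor

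We ask two things of an ancestor. The first is the conditional independence assumed in [2]. The second is that it can be read off a small part of the data. Without the second requirement, the whole string would qualify.

**Definition 1 (Screening and recovery).** *A string $q$ **$(g,p)$-screens** the node $v$ if $I(x_j:x_i|q)\le g$ for all but a fraction $p$ of the pairs $(i,j)\in v^2$. Let $B$ be a sequence of $m$ independent uniform indices from $v$, and let $x_B$ be the sequence of the corresponding pieces. The **recovery cost** of $q$ is*
$$R_m(q)\equiv\mathbb E\,K(q|x_B).\tag{3.1}$$

**An Example.** Let $\Phi$ be a random symmetric polynomial in two variables over a large finite field, of degree less than $k$ in each variable, as in Blom's key scheme [13]. Let $x_i$ consist of $i$, the coefficients of $\Phi(i,\cdot)$ and some private random bits. Two pieces share the value $\Phi(i,j)$. Any $k$ distinct pieces screen off this dependence, but their private bits cannot be recovered from other pieces. The polynomial $\Phi$ screens it off as well, and any $k$ distinct pieces determine it.

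We want an object like $\Phi$ for arbitrary data. A natural attempt is to add $w$-bit strings to a list as long as they shorten the descriptions of many pieces. Ignoring $g$ and $p$, this ends after about $w$ steps. The result, however, depends on accidents of the sample.

We therefore accept each candidate at random, with odds that depend smoothly on its usefulness. Replacing the data by a sample of size $m$ then changes the logarithm of the probability of the final list by about $w^2/m$ per accepted candidate. The exponentially many rejected candidates add nothing further. For $m\approx w^3$ the total change is bounded, so different samples can agree on one list. Charging only for accepted candidates is the idea of the sparse vector technique in differential privacy [14]. Turning stability into agreement comes from replicable learning [15, 16].

A second difficulty is that usefulness is defined by $K$, while the ancestor must be computable from the sample. We use computable models instead. The next lemma is a version of the standard descriptions of algorithmic statistics [17]. Its models are linearly ordered, which will allow one sample to compute the model of another.

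**Lemma 1 (Nested models).** *For every $N$ there is a string $\sigma$ of length $N+O(\log N)$, with prefixes $\sigma_a$, and there are distributions $\mu_a$ on $\{0,1\}^N$ with the following properties. The values of $\mu_a$ are rational, at least $2^{-N-1}$, and computable from $N$ and $\sigma_a$. Every $z\in\{0,1\}^N$ has an index $a=a(z)$ such that*
$$K(\sigma_a|z)=O(\log N),\qquad K(z|\sigma_a)\ge-\log\mu_a(z)-O(\log N).\tag{3.2}$$

The following lemma takes the place of shared randomness.

**Lemma 2 (Thinning).** *Let $\mathcal W$ be a finite family of nonnegative functions on a finite set, let $L\ge\log(4|\mathcal W|)$, and write $\|W\|=\sum_sW(s)$. There is a rational-valued function $\xi$ such that, for every $W\in\mathcal W$, the set $\{s:\xi(s)\le W(s)\}$ has at most $2\|W\|+L$ elements and is nonempty if $\|W\|\ge L$.*

This leads to our main result.

**Theorem 1 (Exact common ancestors).** *For every string $x$ and every node $v$ there is a string $q$ that $(2g,3p)$-screens $v$ and satisfies*
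$$R_m(q)=O(\Lambda)\qquad\text{for some}\qquad m=O\!\left(\frac{\Lambda^2w^3}{p^3g}\right).\tag{3.3}$$

For $g=O(\Lambda)$, both the independence and the recovery hold with logarithmic precision. The ancestor is also unavoidable. For independent samples $B,B'$ and any string $y$, the chain rule gives the familiar inequality
$$K(q|y)\le K(q|x_B)+K(q|x_{B'})+I(x_B:x_{B'}|y)+O(\Lambda).$$
Hence every $y$ that makes two samples independent on average determines $q$ (compare [11]).

The proof is unchanged if all complexities carry an additional condition. Applying it from the root downwards gives a hierarchy.

**Corollary 1 (A hierarchy for every string).** *For every $x$ there are strings $f_v$, one for each node, with the following properties. The list $q_v$ of these strings along the path from the root to $v$ $(2g,3p)$-screens $v$. If $u$ is the parent of $v$ and $B$ is a sample from $v$ of the size in Eq. (3.3), then $\mathbb E\,K(f_v|q_u,x_B)=O(\Lambda)$. At the root, $q_u$ is empty.*

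## 4 The Cheapest Features Are Common Information

Incremental compression builds a description greedily from short features. We now show that a suitable greedy rule produces recoverable ancestors by itself, and from much smaller samples if a small relative error is allowed.

**Definition 2 (Price of a feature).** *Given a string $q$, a **feature** is a program $f$ that on input $q$ prints a table of code lengths $\kappa_f:\{0,1\}^w\to\mathbb N$ satisfying Kraft's inequality. It **helps** the index $i$ if $\kappa_f(x_i)\le K(x_i|q)-g$. If it helps a fraction $F(f)$ of the indices in $v$, its **price** is $l(f)/F(f)$.*

Thus a feature computes many pieces from short parameters, namely their code words. The *greedy procedure* starts with the empty list $q$. As long as some feature has price at most $3w/p$, it appends a feature of lowest price to $q$.

Suppose that many features fitted a sample as well as the chosen one. Then many features would fit the whole node, and one of them would have a lower price. The last step uses an argument of Vereshchagin and Vitányi [18], which we quote in the form proved by Milovanov [19, Sect. 2.3].

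**Lemma 3 (Online covering [18, 19]).** *There is an algorithm that is given a finite set $\mathcal U$ with $|\mathcal U|\ge2$ and integers $0\le b\le l$, and is then shown at most $2^l$ subsets of $\mathcal U$ one at a time. It marks $O(2^{l-b}\log|\mathcal U|)$ of them on arrival. At all times, every element contained in at least $2^b$ of the sets shown lies in a marked set.*

**Theorem 2 (Greedy features are recoverable).** *The greedy procedure stops with a list $q=(f_1,\dots,f_t)$ that $(g,p)$-screens $v$. Each feature has length between $g/2$ and $3w/p$, and their total length $\ell$ is at most $9w^2/(pg)$. If $t\ge1$, then for every polynomial $m$*
$$K(q)=\bigl(1\pm O(\Lambda/g)\bigr)\,\ell,\qquad R_m(q)\le\left(\frac{3w}{pm}+O\!\left(\frac\Lambda g\right)\right)\ell.\tag{4.1}$$

For $g\gg\Lambda$, the first relation says that the features are nearly incompressible and independent. The second says that a sample of size $m\gg w/p$ determines almost all of their information.

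## 5 Power Laws Have Two Critical Exponents

Algorithmic information is only meaningful above the logarithmic error terms. A law of the form $wd^{-\nu}$ can therefore be observed up to distances of about $w^{1/\nu}$. We consider data that obeys it over this range.

**Definition 3 (Power law).** *A family of strings, one for each large $w$, **follows the power law with exponent $\nu>0$** if $n=w^{1/\nu+o(1)}$ and, uniformly in $i\ne j$,*
$$I(x_j:x_i)=w^{1+o(1)}\,|i-j|^{-\nu}.\tag{5.1}$$
*A string $q$ **explains** a node if $I(x_j:x_i|q)\le\frac12I(x_j:x_i)$ for at least half of its cross pairs.*

The range of the law extends beyond $w$ pieces if $\nu<1$, and beyond $w^3$ pieces if $\nu<1/3$. In this section, constants may depend on $\nu$ and $\varepsilon$.

**Theorem 3 (Slow decay forces ancestors).** *Consider any family that follows the power law with exponent $\nu$. Fix $0<\varepsilon<1$, let $w$ be large, and let $v$ be a node with $|v|\le w^{(1-\varepsilon)/\nu}$.*

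1. *If $|v|\ge w^{3+\varepsilon}$, then $v$ is explained by a string $q$ with $R_m(q)=O(\log w)$ for some $m=o(|v|)$.*
2. *If $|v|\ge w^{1+\varepsilon}$, then $v$ is explained by a greedy list $q$ with $K(q)\le w^2$ and $R_m(q)\le w^{-\Omega(1)}K(q)$ for some $m=o(|v|)$.*

*In both cases $q$ reduces the information by a factor $w^{\Omega(1)}$ for all but a fraction $w^{-\Omega(1)}$ of the cross pairs.*

For small $\varepsilon$, nodes of the first kind exist whenever $\nu<1/3$, and nodes of the second kind whenever $\nu<1$. Neither threshold can be moved.

**Theorem 4 (Both exponents are critical).**

1. *For $1/3<\nu<1$ there is a family following the power law in which every string $q$ that explains any node $v$ satisfies*
$$R_m(q)\ge w^{1-o(1)}|v|^{2\nu-1}\ge w^{\Omega(1)}\qquad\text{for all }m\le|v|/2.\tag{5.2}$$
2. *For $\nu\ge1$ there is a family following the power law in which every string $q$ that explains any node $v$ has $K(q)\ge|v|w/9$.*

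The first family consists of noisy views of continuous hidden quantities, which different samples cannot round consistently. Isoperimetry is known to limit replicable statistics in this way [20], and our proof uses hypercontractivity in the manner of Ahlswede and Gács [21]. The second family extends the classical example of two orthogonal vectors to all pairs of pieces.

At the root, the bound in Eq. (5.2) is $w^{3-o(1)}/n$, and every pair in that family shares $\Omega(\log^3w)$ bits. Taking $\nu$ close to $1/3$ shows that the exponent 3 in Theorem 1 cannot be lowered, even for $g=O(\Lambda)$ and $p=1/24$.

## 6 Discussion

Whether a power law is evidence for common ancestors depends on its exponent. For $\nu\ge1$ the law can arise from separate relations between pairs, which no small string explains. For $\nu<1$ the shared information must pass through a short list of features, and greedy selection finds it. For $\nu<1/3$, observers who see different small samples can arrive at the very same ancestor.

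Several limits should be kept in mind. We obtain independence for most pairs, and not for all pairs or all pieces jointly. We do not derive the dissipation assumptions of [2], and the theorems do not force new features to appear at every level. The results concern the algorithmic information of long pieces, which differs from the letter statistics usually measured in natural data. The case $\nu=1/3$ is left open.

Finally, Theorem 1 gives a computable recovery procedure but no useful time bound. It would be interesting to know for which classes of data the ancestors can be found efficiently.

## A Proofs

*Proof (Lemma 1).* Let $K_\tau(z)$ be the length of the shortest program for $z$ found after $\tau$ steps of enumeration, with $K_0=\infty$. The sums $\omega_\tau=\sum_{l(z)=N}2^{-K_\tau(z)}$ increase to a final value $\omega<1$. Write $\omega=0.\sigma$ in binary, with $N+O(\log N)$ digits. Let $\tau_a$ be the first $\tau$ with $\omega_\tau\ge0.\sigma_a$, and let $\tau_0=0$. The weights
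$$2^{a-2}\left(2^{-K_{\tau_a}(z)}-2^{-K_{\tau_{a-1}}(z)}\right)$$
are computable from $N$ and $\sigma_a$. Their sum is at most $2^{a-2}(\omega-0.\sigma_{a-1})\le1/2$. Define $\mu_a$ by adding the missing mass uniformly.

Let $a=a(z)$ be the least index with $K_{\tau_a}(z)=K(z)$. Then $\mu_a(z)\ge2^{a-3-K(z)}$. Together with $K(z)\le a+K(z|\sigma_a)+O(\log N)$, this gives the second relation in Eq. (3.2).

Given $z$ and $K(z)$, we can find the first $\tau$ with $K_\tau(z)=K(z)$. Since $\tau>\tau_{a-1}$, the first $a-1$ digits of $\omega_\tau$ form $\sigma_{a-1}$. Specifying $a$ and one more digit gives $\sigma_a$. □

*Proof (Lemma 2).* Choose the values $\xi(s)$ independently and uniformly in $[0,1]$, and let $Z$ be the size of the set belonging to $W$. Then $\Pr[Z=0]\le e^{-\|W\|}$ and $\mathbb E\,2^Z\le e^{\|W\|}$. Each requirement therefore fails with probability at most $2^{-L}$, and all hold with probability at least $1/2$. Ties $\xi(s)=W(s)$ have probability zero, so $\xi$ can be perturbed to rational values. □

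*Proof (Theorem 1).* Put
$$\lambda=8w/p,\qquad T=\lceil2w/(pg)\rceil,\qquad m_0=\lambda^2T,\qquad r=\lceil20\Lambda\rceil.$$
A *block* is a sequence of $m_0$ strings of length $w$. A *long sample* is a sequence of $r$ blocks, and has $N=rm_0w=O(w^7)$ bits. Random blocks and random long samples consist of independent uniform pieces of $v$. In this proof $x$ denotes the sequence of all pieces of $v$.

Apply Lemma 1 with this $N$. Steps 1 to 3 construct a string $q_a$ for each of the at most $2N$ indices $a$, and Step 4 selects one of them. Fix $a$ and write $\mu=\mu_a$.

*Step 1: A randomized search.* A *state* is a list $s$ of at most $T$ strings of length $w$. For each state we shall define a relation "$y$ helps $u$" on $\{0,1\}^w$. If $d$ is a block or $d=x$, let $F_d(s,y)$ be the fraction of the entries of $d$ that $y$ helps in state $s$, and put
$$o_d(s,y)=2^{\lambda(F_d(s,y)-3p/4)}.$$

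The search on $d$ starts with the empty list. In state $s$ it scans all $y\in\{0,1\}^w$ in lexicographic order and accepts each with probability $o_d/(1+o_d)$. An accepted $y$ is appended to $s$, and the scan restarts. The search stops when a scan accepts nothing or the list has $T$ entries. Let $P_d(s)>0$ be the probability that it passes through $s$, so that $\sum_sP_d(s)\le T+1$.

For a long sample $z$, let $P_z(s)$ be the mean of $P_b(s)$ over its blocks $b$. Define
$$P(s)=\sum_z\mu(z)P_z(s),\qquad\mu(z|s)=\frac{\mu(z)P_z(s)}{P(s)}.$$
Split each long sample into disjoint consecutive pairs of entries. Let $\pi_s(u,y)$ be the distribution of a uniformly chosen pair of a long sample drawn from $\mu(\cdot|s)$. Set $\kappa_s(u)=w$ for the empty list, and
$$\kappa_{sy}(u)=\min\{\kappa_s(u),-\log\pi_s(u|y)\}.$$
We say that $y$ *helps* $u$ in state $s$ if $\kappa_{sy}(u)\le\kappa_s(u)-g$.

This is a recursion on the length of $s$, because $P_d(s)$ depends only on the relations for proper prefixes of $s$. All probabilities are algebraic numbers computable from $\sigma_a$, so comparisons between them are decidable. By naming the term that attains the minimum, we get
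$$K(u|\sigma_a,s)\le\kappa_s(u)+O(\Lambda).\tag{A.1}$$

*Step 2: The search is complete and stable.* Let $S$ be the final state of the search on $x$. Call $s$ *complete* if $F_x(s,y)<p$ for all $y$.

A candidate with $F_x\le p/2$ is accepted with probability at most $2^{-2w}$. A candidate with $F_x\ge p$ is rejected with probability at most $2^{-2w}$. There are at most $T2^w$ decisions, so with probability at least $3/4$ neither event ever occurs. In that case every acceptance lowers the mean of $\kappa_s(x_i)\in[0,w]$ by more than $pg/2$. Hence there are fewer than $T$ acceptances, and $S$ is complete.

Let $b$ be a random block independent of $S$, and put $Y=\ln P_x(S)-\ln P_b(S)$. A state $s$ determines the sequence of decisions that leads to it, and
$$\ln P_d(s)=\sum_{\text{acceptances}}\ln o_d-\sum_{\text{all decisions}}\ln(1+o_d).$$
For each fixed decision we have $\mathbb E_b\ln o_b=\ln o_x$. Hoeffding's lemma gives $\mathbb E_b\,o_b\le o_xe^{\lambda^2/(8m_0)}\le o_x(1+1/T)$. By Jensen's inequality,
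$$\mathbb E_b\ln(1+o_b)-\ln(1+o_x)\le\frac1T\cdot\frac{o_x}{1+o_x}.$$
The expected sum of $o_x/(1+o_x)$ over the decisions of a run equals the expected number of acceptances, which is at most $T$. Therefore $\mathbb EY\le1$.

Since $\Pr[S=s]\le P_x(s)$, we also have $\mathbb Ee^{-Y}\le T+1$. This gives $\mathbb E\max(-Y,0)\le\ln(T+2)$, and hence $\mathbb E\max(Y,0)\le\ln(3T+6)$. With $D=(3T+6)^8$, Markov's inequality yields $\Pr[Y>\ln D]\le1/8$. Call $s$ *stable* if
$$\Pr_b[P_b(s)\ge P_x(s)/D]\ge1/2.$$
Then $S$ is stable with probability at least $3/4$.

Let $G_x$ be the set of complete and stable states with $P_x(s)\ge P(s)/D$. The states violating the last condition have total $P_x$-weight at most $(T+1)/D\le1/4$. Thus
$$\sum_{s\in G_x}P_x(s)\ge1/4.\tag{A.2}$$

*Step 3: Choosing one state.* Put $L=|v|w+N+4$ and $M=4L$. Apply Lemma 2 to the following functions of $s$:

- $MP_{x'}(s)$ restricted to $G_{x'}$, for every sequence $x'$ of $|v|$ pieces;
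- $MrD\,P_z(s)$, for every $z\in\{0,1\}^N$;
- $M2^kP(s)$, for $k=0,\dots,2N$.

Take the first suitable $\xi$ in an exhaustive search. It is computable from $\sigma_a$ and does not depend on $x$. By Eq. (A.2) there is a state $s_a\in G_x$ with $\xi(s_a)\le MP_x(s_a)$. Put $q_a=(\sigma_a,s_a)$.

The ratio $P_x(s_a)/P(s_a)$ is at least $1/D$. It is at most $2^{N+1}D\le2^{2N}$, by stability and the lower bound on $\mu$. Use the third kind of function, with the least $k\ge0$ for which $2^k$ is at least this ratio. This gives
$$K(s_a|\sigma_a)\le\log\frac{P_x(s_a)}{P(s_a)}+O(\Lambda).\tag{A.3}$$

Say that $z$ *agrees with* $a$ if $P_z(s_a)\ge P_x(s_a)/(rD)$. By stability, a random long sample agrees with $a$ with probability at least $1-2^{-r}$. The second kind of function then places $s_a$ in a list of polynomial size, so
$$K(s_a|\sigma_a,z)=O(\Lambda)\qquad\text{whenever $z$ agrees with $a$.}\tag{A.4}$$

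*Step 4: Choosing the model.* Call a pair $(u,y)$ *$a$-atypical* if
$$K(u,y|q_a)<-\log\pi_{s_a}(u,y)-C_1\Lambda,$$
where $\pi$ is formed with $\mu_a$ and the constant $C_1$ is fixed below. By Hoeffding's inequality, the fraction of $a$-atypical pairs in a random long sample is within $p$ of their fraction among all $(x_i,x_j)$, except with probability $2^{-r}$.

Let $a^*$ be a median of $a(z)$ for a random long sample. Since $4N2^{-r}<1/2$, there is a $z$ with $a(z)\le a^*$ that agrees with every index and estimates all these fractions to within $p$. Fix it, and put $a=a(z)$, $s=s_a$ and $q=q_a$. Equations (3.2) and (A.3), together with agreement, give
$$K(z|q)\ge K(z|\sigma_a)-K(s|\sigma_a)-O(\Lambda)\ge-\log\mu(z|s)-O(\Lambda).\tag{A.5}$$

Let $\theta(z')$ be the mean of $2^{-K(u,y|q)}/\pi_s(u,y)$ over the pairs of a long sample $z'$. By the definition of $\pi_s$, the product $\mu(z'|s)\theta(z')$ is a semimeasure. It is lower semicomputable from $q$. The coding theorem and Eq. (A.5) imply $\theta(z)\le2^{O(\Lambda)}$, with a constant independent of $C_1$. For large $C_1$, Markov's inequality shows that at most a fraction $p$ of the pairs of $z$ are atypical. Hence at most a fraction $2p$ of the pairs $(x_i,x_j)$ are atypical.

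*Step 5: Screening and recovery.* Since $s$ is complete, $x_j$ helps $x_i$ for less than a fraction $p$ of the pairs. Let $(u,y)=(x_i,x_j)$ be a pair that is not atypical and in which $y$ does not help $u$. The coding theorem gives $K(y|q)\le-\log\pi_s(y)+O(\Lambda)$. Therefore
$$\begin{aligned}K(u|q,y)&\ge K(u,y|q)-K(y|q)-O(\Lambda)\ge-\log\pi_s(u|y)-O(\Lambda)\\&\ge\kappa_s(u)-g-O(\Lambda)\ge K(u|q)-2g,\end{aligned}$$
where the last step uses Eq. (A.1) and $g\ge C\Lambda$. Thus $q$ $(2g,3p)$-screens $v$.

With probability at least $1/3$, a random long sample $z'$ agrees with $a$ and has $a(z')\ge a^*\ge a$. Then $\sigma_a$ is a prefix of $\sigma_{a(z')}$, so Eqs. (3.2) and (A.4) give $K(q|z')=O(\Lambda)$. Among $2r$ independent long samples, one has this property except with probability $2^{-r}$, and we can supply its number. In the exceptional case we use $K(q)=O(N)$. Hence $R_m(q)=O(\Lambda)$ for $m=2r^2m_0$. □

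*Proof (Theorem 2).* If $f$ helps $i$, then $K(x_i|q)\le l(f)+\kappa_f(x_i)+O(1)$ shows that $l(f)\ge g/2$. The length of a feature is at most its price, which gives the upper bound $3w/p$.

During the first $3nw$ steps, an earlier feature can be named with $O(\Lambda)$ bits. The code lengths given to $x_i$ by the successive features that help $i$ therefore start at $w$ or less and drop by at least $g/2$ each time. So each index is helped at most $3w/g$ times, and the procedure stops within these steps. It follows that $\sum_kF(f_k)\le3w/g$ and $\ell\le9w^2/(pg)$.

Let $q$ be the final list and fix $j$. The table $u\mapsto K(u|q,x_j)$ can be computed from $q$, $x_j$ and the number of programs of length at most $w+O(\log w)$ that halt on this condition. It is thus printed by a feature of length at most $3w$. Its price exceeds $3w/p$, so it helps less than a fraction $p$ of the indices. This proves screening.

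Write $q_k=(f_1,\dots,f_k)$. We have $K(f_k|q_{k-1})\ge l(f_k)-O(1)$, since otherwise a shorter program would print the same table. The chain rule gives $K(q)=\ell\pm O(t\Lambda)$, and $t\le2\ell/g$. This is the first relation in Eq. (4.1).

For recovery, fix a step $k$. Let $f=f_k$ have length $l$ and price $\lambda$, so that $\lambda F(f)=l$. The set $\mathcal F$ of features of length $l$ is enumerable from $q_{k-1}$. Let $N_e$ be the number of its members that help at least $e$ indices.

Apply Lemma 3 to the set $\mathcal U$ of all sequences $((u_i,c_i))_{i\in v}$ with $u_i\in\{0,1\}^w$ and integers $0\le c_i\le2w$. For each $f'\in\mathcal F$, show the set of sequences with $\kappa_{f'}(u_i)\le c_i-g$ for at least $e$ indices. The sequence $((x_i,K(x_i|q_{k-1})))_{i\in v}$ lies in $N_e$ of these sets. If $N_e\ge1$, take $b=\lfloor\log N_e\rfloor$. Then some marked feature helps at least $e$ indices, and its table is printed by a program of length $l-\log N_e+O(\Lambda)$. Since $\lambda$ is the lowest price, this length is at least $\lambda e/|v|$. Summing over $e$ gives
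$$\sum_{f'\in\mathcal F}2^{\lambda F(f')}\le2^{l+O(\Lambda)}.\tag{A.6}$$

Let $F_B(f')$ be the fraction of the sample helped by $f'$, and put $\lambda'=m\log(1+\lambda\ln2/m)\ge\lambda(1-\lambda/m)$. Then
$$\mathbb E\,2^{\lambda'F_B(f')}=\bigl(1+F(f')\lambda\ln2/m\bigr)^m\le2^{\lambda F(f')}.$$
The number $N_B$ of features $f'\in\mathcal F$ with $F_B(f')\ge F_B(f)$ is at most $\sum_{f'}2^{\lambda'(F_B(f')-F_B(f))}$. By Jensen's inequality and Eq. (A.6),
$$\mathbb E\log N_B\le l-\lambda'F(f)+O(\Lambda)\le l\lambda/m+O(\Lambda).$$

Given $q_{k-1}$, $x_B$ and the sum of the values $K(x_i|q_{k-1})$ over the sample, we can compute each of these values. Given also $mF_B(f)$, we can enumerate the $N_B$ features. Hence
$$\mathbb E\,K(f_k|q_{k-1},x_B)\le\frac{3w}{pm}\,l(f_k)+O(\Lambda).$$
Summing over $k$ completes the proof. □

*Proof (Theorem 3).* Here $\Lambda=O(\log w)$, and every cross pair of $v$ shares at least $w^{\varepsilon-o(1)}$ bits. Take $g=\lceil w^{\varepsilon/2}\rceil$ and $1/p=\lceil w^{\varepsilon/8}\rceil$. A string that $(2g,3p)$-screens $v$ leaves at most $2g$ bits for all but a fraction $12p$ of the cross pairs, which is the claimed reduction.

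Theorem 1 gives the first part with $m\le w^3$. Theorem 2 gives the second part with $m=\lceil w^{1+\varepsilon/2}\rceil$. The greedy list is nonempty, because the empty list does not screen $v$. □

*Proof (Theorem 4).* In both parts, let $w'=w/\log^2w$, and let $n$ be the largest power of two with $w'n^{-\nu}\ge\log^3w$. We may round $\nu$ to a multiple of $1/\lceil\log w\rceil$. This changes the values $d^{-\nu}$ for $d\le n$ by bounded factors, and makes the constructions computable from $O(\Lambda)$ bits.

*Part 1, construction.* We need a system of subsets $S\subseteq\{1,\dots,n\}$, with repetitions allowed, such that:

- every index lies in at most $w$ sets;
- the number $s_{ij}$ of sets containing both $i$ and $j$ is $\Theta(w'|i-j|^{-\nu})$;
- $|S\cap v|\le r_v\equiv|v|^{1-\nu}\log^2w$ for every set $S$ and node $v$.

For each $k<h$ and each union $J$ of two adjacent dyadic intervals of length $2^k$, take $\lceil w'2^{\nu k}\rceil$ random subsets of $J$. Include each element independently with probability $2^{-\nu k}$. An index lies in $O(w'h)=o(w)$ sets on average. A pair at distance $d$ lies in at most two intervals $J$ of level $k$. It lies in none if $2^{k+1}\le d$, and in at least one if $2^k\ge d$ or $k=h-1$. Thus $\mathbb E s_{ij}=\Theta(w'd^{-\nu})$. Finally, $\mathbb E|S\cap v|\le\min(|v|,2^{k+1})2^{-\nu k}\le2|v|^{1-\nu}$. Chernoff bounds show that a suitable system exists, and we take the first one.

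For $i\in S$ let $Y_{S,i}=\Theta_S+Z_{S,i}$, where all $\Theta_S$ and $Z_{S,i}$ are independent standard Gaussians. The random piece $X_i$ lists the signs of its variables $Y_{S,i}$ and is padded with zeros. Let $U_{ij}$ be the $s_{ij}$ bits of $X_i$ that come from sets containing $j$.

The sign bits of one piece are uniform and independent. The strings $U_{ij}$ and $U_{ji}$ differ in each position independently with probability $\arccos(1/2)/\pi=1/3$. Put $c_0=1-H_2(1/3)$. A string drawn from a distribution $P$ has complexity at least $-\log P-c$ except with probability $2^{-c}$. Combining this with the coding theorem and Hoeffding's inequality, we find that with probability $1-o(1)$ all pairs satisfy
$$I(X_j:X_i)=(c_0+o(1))s_{ij},\qquad K(U_{ij}|U_{ji})\le(1-c_0+o(1))s_{ij}.\tag{A.7}$$
Call such an outcome *regular*. Regular outcomes follow the power law.

Fix a node $v$. Write $r=r_v$, let $s$ be the least $s_{ij}$ over its cross pairs, and put
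$$\beta=s|v|^2/r^3=w^{1-o(1)}|v|^{2\nu-1}.$$
Since $\nu>1/3$ and $|v|\le w^{1/\nu}$, we have $\beta\ge w^{\Omega(1)}$. Shortening a sample lowers the recovery cost by at most $O(\Lambda)$, so it suffices to treat $m=|v|/2$.

Let $E$ be the event that $X$ is regular and that some $q$ with $R_m(q)\le c_0\beta/30$ explains $v$. Let $Q$ be the first such $q$ on $E$, and a special symbol otherwise. We show that $\alpha\equiv\Pr[E]<1/(4n)$. Some regular outcome then avoids these events for all nodes, which proves the claim. Suppose instead that $\alpha\ge1/(4n)$.

*Part 1, the entropy of $Q$ is large.* On $E$, consider a cross pair whose information is halved by $q$. By Eq. (A.7) and the chain rule,
$$K(U_{ij}|q)\le K(U_{ij}|U_{ji})+I(X_j:X_i|q)+O(\Lambda)\le s_{ij}-c_0s/3.$$
Every other pair has $K(U_{ij}|q)\le s_{ij}+O(\Lambda)$. Since $U_{ij}$ is uniform, the entropy bound gives
$$I(Q;U_{ij})\ge\alpha\,\mathbb E[s_{ij}-K(U_{ij}|Q)\mid E].$$
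The mean of this quantity over the cross pairs is therefore at least $\alpha c_0s/7$.

Let $X^S$ be the tuple of bits coming from the set $S$, and order the sets. These tuples are independent, so
$$I(Q;U_{ij})\le\sum_{S\ni i,j}I(Q;X^S|X^{<S}).$$
The terms on the right, summed over all $S$, give $H(Q)$. A random cross pair lies in a given $S$ with probability at most $r^2/|v|^2$. Hence
$$H(Q)\ge\frac{\alpha c_0s|v|^2}{7r^2}.\tag{A.8}$$

*Part 1, a sample leaves part of this entropy.* Split $v$ into two sets $A,A'$ of equal size, and let $Y_A,Y_{A'}$ be their Gaussian variables. Consider a set $S$ with $k$ elements in $A$ and $k'$ in $A'$. It contributes at most one nonzero canonical correlation, namely $\sqrt{kk'/((k+1)(k'+1))}$. This is at most $\rho\equiv r/(r+1)$.

For jointly Gaussian vectors with canonical correlations at most $\rho$, Nelson's hypercontractive inequality [22] (see [23, Sect. 11.1] for the two-function form) states that
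$$\mathbb E\,\phi(Y_A)\psi(Y_{A'})\le\|\phi\|_{1+\rho}\|\psi\|_{1+\rho}.$$
For a value $q$ of $Q$, take $\phi^{1+\rho}=\Pr[Q=q|Y_A]/\Pr[Q=q]$, and define $\psi$ in the same way from $Y_{A'}$. Both norms equal one, so $\mathbb E[\phi\psi\mid Q=q]\le1/\Pr[Q=q]$. Take logarithms, apply Jensen's inequality and average over $q$. This yields $I(Q;Y_A)+I(Q;Y_{A'})\le(1+\rho)H(Q)$, that is,
$$H(Q|Y_A)+H(Q|Y_{A'})\ge\frac{H(Q)}{r+1}.\tag{A.9}$$

Given the sample $B$, let $A$ be a uniformly random half of $v$ containing its indices. Then $A$ and $A'$ have the same distribution, and $X_B$ is a function of $Y_A$. Equations (A.8) and (A.9) give
$$\mathbb E_BH(Q|X_B)\ge\frac{H(Q)}{2(r+1)}\ge\frac{\alpha c_0\beta}{28}.$$
On the other hand, the entropy bound and the definition of $E$ give
$$\mathbb E_BH(Q|X_B)\le H_2(\alpha)+\frac{\alpha c_0\beta}{30}.$$
Since $H_2(\alpha)=O(\alpha\Lambda)=o(\alpha\beta)$, this is a contradiction.

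*Part 2, construction.* Put $g_{ij}=\lceil w'|i-j|^{-\nu}\rceil$. Because $\nu\ge1$, we have $\gamma\equiv\max_j\sum_{i\ne j}g_{ij}=o(w)$. For a set $A$ of indices, let $G_A$ be the sum of $g_{ij}$ over the pairs in $A$, and let $G$ be the sum over all pairs.

Identify $\{0,1\}^w$ with the field $\mathbb F_{2^w}$, with basis $e_1,\dots,e_w$ and trace $\mathrm{Tr}$. Let $\Omega$ be the set of strings $x$ such that:

- $\mathrm{Tr}(e_tx_ix_j)=0$ for all $i\ne j$ and $t\le g_{ij}$;
- for every $j$, the elements $e_tx_i$ with $i\ne j$ and $t\le g_{ij}$ are linearly independent over $\mathbb F_2$.

Choose the pieces in order. The piece $x_i$ has to satisfy $\sum_{j<i}g_{ij}\le\gamma$ homogeneous linear equations. A new linear dependence for some $j$ has the form $cx_i=y$, where $c\ne0$ is spanned by $e_1,\dots,e_{g_{ij}}$ and $y$ is spanned by the earlier elements for $j$. This excludes at most $n2^\gamma$ values of $x_i$ in total. Thus
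$$|\Omega|\ge2^{nw-G}(1-n2^{2\gamma-w})^n\ge2^{nw-G-1}.$$
Take $x\in\Omega$ with $K(x)\ge nw-G-1$.

Given $x_A$, add the remaining pieces one at a time. The equations on each new piece are independent, so there are at most $2^{(n-|A|)w-G+G_A}$ completions in $\Omega$. If $A$ is a single index, a pair or a node, it follows that
$$K(x_A)\ge|A|w-G_A-O(\Lambda).\tag{A.10}$$
We also have $K(x_i|x_j)\le w-g_{ij}+O(\Lambda)$. Hence $I(x_j:x_i)=g_{ij}\pm O(\Lambda)$, and the family follows the power law.

*Part 2, explanations are large.* Fix $q$ and a pair $i\ne j$. Put $k=K(x_i|q)$ and $k'=K(x_j|q)$. Let $V$ and $V'$ be the sets of field elements of complexity at most $k$ and $k'$ given $q$. Their sizes are at most $2^k$ and $2^{k'}$.

For $c\ne0$, the matrix with entries $(-1)^{\mathrm{Tr}(cuy)}$ has operator norm $2^{w/2}$. Expanding the $g_{ij}$ equations in characters shows that they have at most
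$$2^{k+k'-g_{ij}}+2^{(w+k+k')/2}$$
solutions $(u,y)\in V\times V'$. These solutions are enumerable from $q$. If $k+k'\ge w+2g_{ij}$, we obtain $K(x_i,x_j|q)\le k+k'-g_{ij}+O(\Lambda)$, and hence $I(x_j:x_i|q)\ge g_{ij}-O(\Lambda)$.

So $q$ can halve the information of a pair only if one of its pieces has complexity at most $w/2+\gamma$ given $q$. If $q$ explains $v$, such pieces meet at least half of the cross pairs, so there are at least $|v|/4$ of them. By Eq. (A.10),
$$(1-o(1))|v|w\le K(x_v)\le K(q)+(7/8+o(1))|v|w.$$
For large $w$ this gives $K(q)\ge|v|w/9$. □
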